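# A Dichotomy for Regular Windows in Stream Reasoning with Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules let a stream reasoner invent names for events. On unbounded streams, these names can exhaust memory and make query answering undecidable. We determine which windows are responsible. We consider discrete time and any finite set of windows definable in monadic second-order logic. Rules that can derive facts about invented values may use only these windows and the order of time. A decidable property of the windows, *elasticity*, separates two cases. If it holds, every program has a finite-state reasoner for each query and each fixed finite set of constants, even when its chase is infinite. This reasoner is computable for weakly guarded and for weakly acyclic programs. If it fails, some guarded and some weakly acyclic program need linear memory, and entailment over unbounded horizons is undecidable for both. Aligned tumbling windows are elastic, and so are nested session windows, but sliding windows are not.

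## 1 Introduction

A stream reasoner runs indefinitely and cannot keep everything it has read. Rule languages such as LARS (Beck et al. 2018) therefore access the past through *windows*. A sliding window contains the last few time points, a tumbling window the current block of a fixed partition of time, and a session window everything since the last punctuation.

Urbani, Krötzsch, and Eiter (2022) added existential quantifiers to LARS. In their language LARS⁺, the rule $\mathsf{hot}(X)\to\exists Z.\,\mathsf{inc}(Z,X)$ opens an incident for an overheated conveyor belt and names it by a labelled null. They obtain decidability on a given finite timeline from acyclicity conditions, and they leave guarded rules and window validity (Ronca et al. 2018) open.

Without a bound on time, the standard decidability criteria fail. DatalogMTL with existential rules is undecidable for guarded and for weakly acyclic programs, although the latter become decidable under a modified semantics (Lanzinger et al. 2023). Even the description logic $\mathcal{EL}$ with next-time and previous-time operators is undecidable (Bourgaux et al. 2025). Positive results are known for more limited rule shapes, such as temporal DL-Lite (Artale et al. 2022) and fragments of temporal $\mathcal{EL}$ (Gutiérrez-Basulto et al. 2016; Bourgaux et al. 2025).

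We keep the rules and their semantics, and ask *which windows can be combined with value invention*. We answer this for every finite set $\mathcal W$ of windows definable in monadic second-order logic (MSO). Only rules that can derive facts with nulls are confined to $\mathcal W$ and the order of time. All other rules, and queries, may use any MSO-definable constraints. Our contributions are as follows.

- We introduce *elasticity*, a decidable property of $\mathcal W$. If it holds, then every program, with no guardedness or acyclicity assumption, answers each query in constant memory on streams over a fixed finite set of constants.
- For elastic $\mathcal W$ and weakly guarded or weakly acyclic programs, we compute the reasoner. This decides entailment over unbounded horizons and, for fixed constants, window validity.
- For every non-elastic $\mathcal W$, we construct a guarded and a weakly acyclic program that need linear memory and have undecidable entailment over unbounded horizons.
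- For weakly guarded programs, this entailment problem is hyper-Ackermann-complete when $\mathcal W=\emptyset$. It is $\mathbf F_{\varepsilon_0}$-hard for nested sessions when the nesting depth is part of the input.

The proofs use well-quasi-orders, in particular two theorems of Ehrenfeucht, Haussler, and Rozenberg (1983) and the saturation of upward-closed sets (Abdulla et al. 2000). Such orders have been applied to indefinite temporal data (van der Meyden 1997) and to products of modal logics (Gabelaia et al. 2006). Lasota (2016) conjectured that they mark the decidability border for Petri nets with data. The closest combinatorial work is by Lopez (2025) and Dumas and Lopez (2026), who decide whether MSO-interpreted graph classes are well-quasi-ordered by labelled induced subgraphs. Our structures are ordered and our embeddings need not reflect relations, which permits a short direct argument.

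## 2 LARS⁺ with Regular Windows

Each point of a timeline $[0,h]$ carries a symbol from a finite *control alphabet* $A$. These symbols record what windows depend on, such as punctuations, and form the *control word* $w\in A^+$. For purely time-based windows, one symbol suffices.

A *regular constraint* is an MSO formula over control words whose free variables are time variables. A *window* is a binary regular constraint $W(S,T)$, read "$S$ is in the window at $T$". A *window system* $\mathcal W$ is a finite set of windows over $A$.

**Syntax** A *timed atom* has the form $@_T\,b$, where $T$ is a time variable and $b$ is an atom over constants and *abstract* (non-time) variables.

**Definition 1.** A *rule* has the form $B\wedge\chi\to\exists\mathbf Z.\,H$. Here $B$ and $H$ are conjunctions of timed atoms, $\chi$ is a conjunction of regular constraints, and $\mathbf Z$ lists the abstract variables of $H$ that do not occur in $B$. All other variables are universally quantified. A *program* is a finite set of rules. A *Boolean conjunctive query* (BCQ) is the existential closure of a formula $B\wedge\chi$.

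This covers the LARS⁺ programs that never add two time variables. If $N$ denotes the current time, a bare atom $b$ stands for $@_N b$, and $\boxplus^n\Diamond b$ stands for $@_Sb\wedge N-n\le S\le N$ with $S$ fresh. The atom $\boxplus^n@_Sb$ is translated likewise. The atom $\boxplus^n\Box b$ stands for $\bigwedge_{i\le n}(@_{S_i}b\wedge S_i=\max(0,N-i))$. We do not include $\Box$ over windows of unbounded size.

**Semantics** A *stream* $(w,D)$ consists of a control word and a finite set of facts $@_tb$, where $t<|w|$ and $b$ contains only constants. A *model* of a program $P$ and $(w,D)$ is a set of facts, possibly with nulls, that contains $D$ and satisfies $P$. Time variables range over the positions of $w$, and constraints are evaluated in $w$. We write $P,(w,D)\models q$ if all models satisfy $q$.

As usual, the Skolem chase yields a model that satisfies exactly the entailed BCQs. Its Skolem terms take the universal variables of the rule head as arguments, including the time variables.

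We use the *affected* positions of Calì et al. (2013). They form the least set of predicate positions such that, whenever an abstract variable occurs in a rule body only at affected positions or not at all, its head positions are affected. The chase puts nulls only at affected positions. An abstract body variable is *harmless* if it occurs in the body at an unaffected position, and *harmful* otherwise.

**Definition 2.** A rule of $P$ is *plain* if all abstract variables in its head are harmless. Otherwise it is a *null rule*. We call $P$ a *$\mathcal W$-program* if every constraint in a null rule has the form $S<T$ or $W(S,T)$ with $W\in\mathcal W$.

A constraint $S\le T$ can be split into two rules. Unary constraints, and windows over predicates without affected positions, can be evaluated by plain rules and stored in auxiliary predicates. They are therefore available in null rules too. In this way the conveyor belt scenario of Urbani et al. becomes a $\emptyset$-program. Every program without existential variables is a $\emptyset$-program.

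A program is *guarded* if, in each rule, the abstract body variables (if any) occur together in one body atom. It is *weakly guarded* if this holds for the harmful variables of each null rule. It is *weakly acyclic* if the rule set $\mathsf{strip}(P)$, obtained by erasing time stamps and constraints, is weakly acyclic (Fagin et al. 2005).

**Example 1.** Let $\mathsf{Shift}(S,T)$ say that $S\le T$ and no change of shift is signalled in $(S,T]$.

$$
\begin{aligned}
\boxplus^3\Box\,\mathsf{temp}(X,Y)\wedge\mathsf{high}(Y)&\to\mathsf{hot}(X)\\
@_T\mathsf{hot}(X)&\to\exists Z.\,@_T\mathsf{inc}(Z,X)\\
@_S\mathsf{inc}(Z,X)\wedge @_T\mathsf{jam}(X)\wedge\mathsf{Shift}(S,T)&\to\exists Z'.\,@_T\mathsf{inc}(Z',X)\wedge @_T\mathsf{causes}(Z,Z')\\
@_T\mathsf{inc}(Z,X)\wedge @_T\mathsf{stop}(X)&\to @_T\mathsf{severe}(Z)\\
@_S\mathsf{causes}(Z,Z')\wedge @_T\mathsf{severe}(Z')&\to @_S\mathsf{severe}(Z)
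\end{aligned}
$$

The first rule is plain, so this is a guarded $\{\mathsf{Shift}\}$-program. It reasons in both directions of time, and its chase can be infinite on a finite timeline.

## 3 Query Answering with Bounded Memory

Let $C$ be a finite set of constants that includes those of $P$ and $q$. A stream over $C$ and the predicates of $P$ and $q$ is a word over a finite alphabet: each letter gives the control symbol and the facts of one time point.

**Definition 3.** Let $L(P,q,C)$ be the language of all such streams with $P,(w,D)\models q$. The program $P$ is *finite-state* if $L(P,q,C)$ is regular for all $q$ and $C$.

An automaton for $L(P,q,C)$ is an exact stream reasoner. After each time point it reports whether the stream so far entails $q$. Its memory and update time do not depend on the length of the stream.

Our criterion asks that every periodic part of a stream can be lengthened somewhere without tearing a window. For $u,z,u'\in A^*$ and $|uz|\le G<|uz^2|$, the *stretch at $G$* maps the positions of $uz^3u'$ to those of $uz^4u'$. It fixes each $t<G$ and sends each $t\ge G$ to $t+|z|$. A map $e$ between the positions of two words *preserves* $W$ if $W(s,t)$ in the first word implies $W(e(s),e(t))$ in the second.

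**Definition 4.** A window system $\mathcal W$ is *elastic* if for all $u,u'\in A^*$ and $v\in A^+$ there is a power $z=v^k$, $k\ge1$, such that some stretch from $uz^3u'$ to $uz^4u'$ preserves all windows of $\mathcal W$.

**Example 2.**

1. *Aligned tumbling windows*, given by $s\le t\wedge\lfloor s/n_j\rfloor=\lfloor t/n_j\rfloor$ for sizes $n_1,\dots,n_k$, form an elastic system. Choose $|z|$ and $G$ divisible by all $n_j$.
2. *Nested sessions* form an elastic system. Let $A=\{0,\dots,d\}$, and let $\mathsf{Ses}_a(s,t)$ say that $s\le t$ and all symbols in $(s,t]$ are at most $a$. Stretch at an occurrence of the largest symbol of $v$.
3. A *sliding window* $t-n\le s\le t$ with $n\ge1$ is not elastic. If $|v|\ge n$, the stretch at $G$ tears the pair $(G-n,G)$.
4. Two *independent sessions*, one restarted by $a$ and one by $b$, are not elastic together, although each is elastic alone. For $v=ab$, the stretch at $G$ tears the pair $(G-1,G)$ in one of them.

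Minimum delays $s+n\le t$ survive every stretch, so they can be added to any elastic system.

**Theorem 1.** *If $\mathcal W$ is elastic, then every $\mathcal W$-program is finite-state.*

The chase may contain infinitely many nulls, so the automaton cannot track them individually. Instead, we show that consequences of null rules survive every insertion of time points that preserves the windows. For elastic systems, such insertions well-quasi-order the streams, and this forces regularity.

## 4 Decidability

The automaton of Theorem 1 cannot be computed in general, since BCQ entailment is undecidable even on one time point. It can be computed under either of the two classical restrictions.

**Theorem 2.** *Let $\mathcal W$ be elastic. Given a weakly guarded or weakly acyclic $\mathcal W$-program $P$, a BCQ $q$, and $C$, one can compute a finite automaton for $L(P,q,C)$.*

**Definition 5.** *Unbounded entailment* asks, given $P$, $q$, and a stream $(w,D)$, whether $P,(ww',D)\models q$ for some $w'\in A^*$.

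If $|A|=1$ and no constraint depends on the horizon, this is entailment over the infinite timeline $\mathbb N$, because a derivation uses finitely many time points.

Call $\ell\ge1$ a *valid window size* if truncating a stream over $C$ to its last $\ell$ time points never changes its membership in $L(P,q,C)$. This says that a reasoner which recomputes its answer from the last $\ell$ inputs is exact.

**Corollary 1.** *For elastic $\mathcal W$ and weakly guarded or weakly acyclic $\mathcal W$-programs, unbounded entailment is decidable. For given $C$, it is also decidable whether a given window size is valid, and whether a valid size exists.*

Every window system that is not elastic fails in the same way: together with the order and unary constraints, it defines the successor relation on arbitrarily long intervals.

**Theorem 3.** *If $\mathcal W$ is not elastic, there are a guarded $\mathcal W$-program, a weakly acyclic $\mathcal W$-program, and a BCQ $q$ such that, for each of the two programs:*

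1. *unbounded entailment of $q$ is undecidable, with only the stream as input;*
2. *every deterministic one-pass algorithm for entailment of $q$ needs $\Omega(h)$ bits on streams of length at most $h$, even over one constant.*

Together, these results classify all window systems.

**Theorem 4.** *For a window system $\mathcal W$, the following are equivalent:*

1. *$\mathcal W$ is elastic.*
2. *Every $\mathcal W$-program is finite-state.*
3. *Unbounded entailment is decidable for weakly guarded $\mathcal W$-programs.*
4. *Unbounded entailment is decidable for weakly acyclic $\mathcal W$-programs.*

*Given $\mathcal W$, it is decidable whether these conditions hold.*

The decidable side has very high complexity. We use the fast-growing classes of Schmitz (2016), where $\mathbf F_{\omega^\omega}$ is the hyper-Ackermannian class.

**Theorem 5.** *Unbounded entailment is $\mathbf F_{\omega^\omega}$-complete for weakly guarded $\emptyset$-programs. Hardness holds for guarded programs with $|A|=1$ whose only constraint is $<$. For guarded programs over the nested sessions of Example 2, with $d$ part of the input, the problem is $\mathbf F_{\varepsilon_0}$-hard.*

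## 5 Conclusion

Among regular window systems, elasticity is exactly the condition under which all programs with value invention admit bounded memory over fixed constants. The same condition decides whether guardedness and weak acyclicity keep entailment decidable over unbounded horizons. A language designer can thus allow sliding windows in queries and plain rules, provided that null rules use an elastic system.

The classification concerns window systems, so an individual program with sliding windows may still be finite-state. The memory bound depends on the program and the constants, and it can be enormous (Appendix C). We have not proved a matching upper bound for nested sessions. Dense time and $\Box$ over unbounded windows also remain to be studied.

## A Proofs Section 3

We freely use the effective equivalence of MSO, finite automata, and finite monoids on finite words. A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has $x_i\le x_j$ for some $i<j$. Finite intersections of wqos are wqos, and so is every quasi-order that contains one. We need two theorems of Ehrenfeucht et al. (1983), for a finite alphabet $\Sigma$.

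- **(E1)** Let $U\subseteq\Sigma^+$ be finite, and suppose that every sufficiently long word has a factor in $U$. Then "$y$ arises from $x$ by zero or more insertions of words from $U$" is a wqo on $\Sigma^*$.
- **(E2)** Let $\le$ be a wqo on $\Sigma^*$ such that $x\le y$ implies $uxu'\le uyu'$ for all $u,u'$. Then every upward-closed language is regular.

### Types and slack

For $Y\subseteq\{1,2\}$, a *$Y$-marking* of a control word places each mark in $Y$ on exactly one position. Choose a morphism $\mu$ from $(A\times2^{\{1,2\}})^*$ to a finite monoid, with subsets $M_W$ for $W\in\mathcal W$, such that $W(s,t)$ holds in $w$ iff marking $s$ by 1 and $t$ by 2 gives a value in $M_W$.

Let $\theta_Y(u)$ be the set of $\mu$-values of the $Y$-markings of $u$. The *type* of $u$ is $\theta(u)=(\theta_Y(u))_Y$. The types of $u$ and $u'$ determine that of $uu'$, so $\theta$ is a morphism onto a computable finite monoid $\Theta$. Fix $\kappa\ge1$ such that all $\kappa$-th powers in $\Theta$ are idempotent.

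Inserting $g$ between $u$ and $u'$ preserves $W$ iff

$$mm'\in M_W\ \Rightarrow\ m\,\mu(g)\,m'\in M_W$$

for all $Y$, $m\in\theta_Y(u)$, and $m'\in\theta_{\{1,2\}\setminus Y}(u')$. This depends only on the three types.

Call $g\in A^+$ *slack between* $l,r\in\Theta$ if $l\theta(g)=l$, $\theta(g)r=r$, and inserting $g$ between words of types $l$ and $r$ preserves all windows. Let $R_{l,r}$ be the set of words that have no factorisation $f_1gf_2$ with $g$ slack between $l\theta(f_1)$ and $\theta(f_2)r$. We say that $\mathcal W$ *has slack* if all $R_{l,r}$ are finite.

**Lemma 1.** *It is decidable whether $\mathcal W$ has slack. Every elastic system has slack.*

*Proof.* Slackness of a nonempty word depends only on its type. Hence each $R_{l,r}$ is effectively regular, and its finiteness is decidable.

Suppose $R_{l,r}$ is infinite. Then it contains $f_1v^*f_2$ for some nonempty $v$. Replacing $v$ by $v^\kappa$, we may assume that $\theta(v)$ is idempotent. Choose $u,u'$ of types $l\theta(f_1)$ and $\theta(f_2)r$.

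Let $z$ be a positive power of $v$. A stretch of $uz^3u'$ inserts $g=z_2z_1$ between $uzz_1$ and $z_2zu'$, for some factorisation $z=z_1z_2$. Since $\theta(z)$ is idempotent,

$$\theta(uzz_1g)=\theta(uzz_1)\quad\text{and}\quad\theta(gz_2zu')=\theta(z_2zu').$$

But $g$ is not slack here, because $f_1z^4f_2\in R_{l,r}$. So the stretch fails to preserve some window, and $\mathcal W$ is not elastic. ∎

From now on, the proofs of Theorems 1 and 2 use only that $\mathcal W$ has slack.

### Ordering the streams

Let $\Gamma=A\times\Lambda$, where $\Lambda$ is any finite set of labels. Windows, types, and slackness of words over $\Gamma$ refer to their control words. An *embedding* is a strictly increasing map of positions that preserves letters and all windows. Write $x\sqsubseteq y$ if $uxu'$ embeds into $uyu'$ for all $u,u'\in\Gamma^*$. This is a quasi-order, and $x\sqsubseteq y$ implies $uxu'\sqsubseteq uyu'$.

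**Lemma 2.** *If $\mathcal W$ has slack, then $\sqsubseteq$ is a wqo on $\Gamma^*$.*

*Proof.* Let $\Sigma=\Theta\times\Gamma\times\Theta$. View $(l,\gamma,r)\in\Sigma$ as an edge from $(l,\theta(\gamma)r)$ to $(l\theta(\gamma),r)$ in a graph on $\Theta^2$. For $x=\gamma_1\cdots\gamma_n$, let $\pi_{l,r}(x)$ be the path whose $i$-th edge is

$$\bigl(l\theta(\gamma_1\cdots\gamma_{i-1}),\ \gamma_i,\ \theta(\gamma_{i+1}\cdots\gamma_n)r\bigr).$$

Every path has this form. Choose $n_0\ge2$ larger than the length of every word in every $R_{l,r}$. Let $U$ consist of

- all two-letter words over $\Sigma$ that are not paths, and
- all $\pi_{l,r}(g)$ with $|g|\le n_0$ and $g$ slack between $l$ and $r$.

A word of length $n_0$ has a factor of the first kind if it is not a path, and of the second kind if it is. By (E1), insertion of words from $U$ defines a wqo $\le_U$.

Suppose one insertion turns a word $\alpha$ into $\pi_{l,r}(y)$. The inserted word is a factor of a path, so it is of the second kind. Thus $y=y_1gy_2$ with $g$ slack between $l\theta(y_1)$ and $\theta(y_2)r$. The two equations in the definition of slackness give $\alpha=\pi_{l,r}(y_1y_2)$. The remaining condition shows that $uy_1y_2u'$ embeds into $uyu'$ whenever $u,u'$ have types $l,r$.

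Undoing insertions one at a time, we find that $\pi_{l,r}(x)\le_U\pi_{l,r}(y)$ makes $uxu'$ embed into $uyu'$ for all such $u,u'$. Hence $\sqsubseteq$ contains the intersection of finitely many wqos, one for each pair $(l,r)$. ∎

A *$k$-ary property* is a set of pairs $(x,\mathbf t)$, where $x\in\Gamma^+$ and $\mathbf t$ is a $k$-tuple of positions of $x$. It is *stable* if it contains $(y,e(\mathbf t))$ whenever it contains $(x,\mathbf t)$ and $e$ embeds $x$ into $y$.

**Lemma 3.** *If $\mathcal W$ has slack, every stable property is MSO-definable, and every increasing chain of stable $k$-ary properties is eventually constant.*

*Proof.* Extend the labels by subsets of $k$ marks. Represent a property by the language of marked words $x$ for which it contains some $(x,\mathbf t)$ with each $t_j$ carrying mark $j$. The property is recovered from the words in which each mark occurs once.

For a stable property, this language is upward closed under $\sqsubseteq$. It is regular by Lemma 2 and (E2). Finally, a wqo has no infinite strictly increasing chain of upward-closed sets. ∎

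### From orders to rules

Fix a $\mathcal W$-program $P$, and let $P_1$ be its set of null rules. For a conjunction $B(\mathbf T)$ of timed atoms with constants in $C$, let $\mathrm{Ent}_B$ be the property

$$P_1,(w,J)\models\exists B(\mathbf t)$$

of streams $(w,J)$ over $C$ and tuples $\mathbf t$. Here $\exists$ binds the abstract variables.

**Lemma 4.** *$\mathrm{Ent}_B$ is stable.*

*Proof.* Let $e$ embed $(w,J)$ into $(w',J')$, and let $\mathcal I'$ be a model of $P_1$ and $(w',J')$. Put $\mathcal I=\{@_tb\mid @_{e(t)}b\in\mathcal I'\}$. Then $J\subseteq\mathcal I$.

Applying $e$ to a body match in $\mathcal I$ gives a body match in $\mathcal I'$, because $e$ preserves all constraints of $P_1$. The head is then satisfied in $\mathcal I'$ at the image time points, and hence in $\mathcal I$. So $\mathcal I$ is a model of $P_1$ and $(w,J)$. If it satisfies $\exists B(\mathbf t)$, then $\mathcal I'$ satisfies $\exists B(e(\mathbf t))$. ∎

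**Lemma 5.** *An MSO sentence for $L(P,q,C)$ can be computed from MSO definitions of finitely many properties $\mathrm{Ent}_B$.*

*Proof.* Fix $w$. Call a set $J$ of facts over $C$ *closed* if the following holds for every plain rule $B\wedge\chi\to H$ and every assignment $\sigma$ of constants from $C$ to the abstract variables of $H$ and of positions to all time variables:

$$w\models\chi\sigma\ \text{ and }\ P_1,(w,J)\models\exists B\sigma\quad\Longrightarrow\quad H\sigma\subseteq J.$$

We claim that $P,(w,D)\models q$ iff $P_1,(w,J)\models q$ for all closed $J\supseteq D$.

Let $J\supseteq D$ be closed. The chase of $P_1$ on $(w,J)$ has only constants at unaffected positions. Any match of a plain rule in this chase therefore maps the abstract head variables into $C$, and closedness puts the head in $J$. So this chase is a model of $P$, which proves one direction. For the other, take as $J$ the set of all facts over $C$ entailed by $P$ and $(w,D)$. It is closed, and everything it entails under $P_1$ is entailed by $P$ and $(w,D)$.

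A set $J$ is a tuple of sets of positions, one for each untimed atom over $C$. Closedness is MSO-expressible using the properties $\mathrm{Ent}_B$ of the instantiated rule bodies. If $q$ is the closure of $B\wedge\chi$, the chase shows that $P_1,(w,J)\models q$ iff some $\mathbf t$ satisfies both $\chi$ and $\mathrm{Ent}_B$. So the right-hand side of the claim is an MSO sentence. ∎

*Proof of Theorem 1.* By Lemmas 1, 3, and 4, each $\mathrm{Ent}_B$ is MSO-definable. Apply Lemma 5. ∎

## B Proofs Section 4

### Computing the automaton

**Lemma 6.** *If $\mathcal W$ has slack and $P$ is weakly acyclic, an MSO definition of $\mathrm{Ent}_B$ is computable.*

*Proof.* Take a fact in the Skolem chase of $P_1$ on a stream over $C$. Erase its time stamp and all time arguments inside its Skolem terms, and call the result its *shape*. Every shape occurs in the Skolem chase of $\mathsf{strip}(P_1)$ on the set of all untimed facts over $C$, where each rule keeps its own Skolem symbols. That chase is finite and computable by weak acyclicity (Fagin et al. 2005; Marnette 2009).

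A fact is thus given by one of finitely many shapes and a tuple of time points, whose length depends on the shape. For each shape and each $i$, consider the property that the fact given by $\mathbf t$ is derived within $i$ chase rounds. It is stable, since an embedding can be applied to all time points of a derivation.

These properties are effectively MSO-definable, by induction on $i$. A round is a finite disjunction over rules and the shapes of their premises, with time points existentially quantified. Two terms are equal iff their shapes and time tuples agree.

By Lemma 3, for some $i$ the properties of rounds $i$ and $i+1$ agree for all shapes. Equivalence of MSO formulas is decidable, so we can find this $i$. The chase is then complete after $i$ rounds on every stream over $C$. Matches of $B$ are defined in the same way as matches of rule bodies. ∎

**Lemma 7.** *If $\mathcal W$ has slack and $P$ is weakly guarded, an MSO definition of $\mathrm{Ent}_B$ is computable.*

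*Proof.* Instantiate the harmless variables of $P_1$ with constants from $C$ in all ways. This does not change entailment on streams over $C$, and it yields a guarded program $Q$. We use the tree structure of guarded models (Calì et al. 2013) to compute consequences for all timelines at once.

*A calculus.* Let $\Delta$ consist of $C$ and $k$ nulls, where $k$ bounds the number of abstract variables per rule. Let $V$ be the set of abstract variables of $B$. For a control word $w$, a *bag* is a set of facts over $\Delta$ stamped with positions of $w$. A *goal* is a set of at most $\max(1,|B|)$ atoms over $\Delta\cup V$, also stamped with positions.

Let $\sigma$ be a match of a rule of $Q$ in a bag $\beta$, that is, an assignment to its universal variables that satisfies its body and constraints. Let $F_\sigma$ consist of $C$ and the values of the universal abstract head variables. Map the existential variables injectively into $\Delta\setminus F_\sigma$, in a fixed way that depends only on the rule and $F_\sigma$. The bag $\beta_\sigma$ consists of the instantiated head and all facts of $\beta$ over $F_\sigma$.

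Put $\beta\vdash_0\gamma$ iff $\gamma\subseteq\beta$. Write $\beta^i$ for the bag of all facts $f$ with $\beta\vdash_i\{f\}$. Put $\beta\vdash_{i+1}\gamma$ iff $\beta\vdash_i\gamma$ or one of the following holds.

- **(R1)** $\beta\vdash_i\gamma'$, where $\gamma'$ results from $\gamma$ by replacing a variable with an element of $\Delta$.
- **(R2)** $\gamma=\gamma_1\cup\gamma_2$, the parts share no variable, and $\beta\vdash_i\gamma_1$ and $\beta\vdash_i\gamma_2$.
- **(R3)** $\beta^i\vdash_i\gamma$.
- **(R4)** $\beta_\sigma\vdash_i\gamma$ for some match $\sigma$ in $\beta$, and $\gamma$ is over $F_\sigma\cup V$.

Let $\vdash$ be the union of the $\vdash_i$, and let $\beta^*=\bigcup_i\beta^i$. For fixed $w$ there are finitely many bags and goals. Hence $\vdash$ is closed under (R1)–(R4), and $(\beta^*)^*=\beta^*$.

*Soundness.* Suppose $\beta\vdash_i\gamma$. Let $\mathcal I$ satisfy $Q$ on $w$, and let $\eta$ be a map on $\Delta$ that fixes $C$ and has $\eta(\beta)\subseteq\mathcal I$. We show by induction on $i$ that $\eta$ extends to $V$ with $\eta(\gamma)\subseteq\mathcal I$.

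The base case, (R1), and (R2) are immediate. For (R3), the induction hypothesis first gives $\eta(\beta^i)\subseteq\mathcal I$ and then the claim. For (R4), $\eta\circ\sigma$ is a match in $\mathcal I$. Its head witnesses give a map of $\beta_\sigma$ into $\mathcal I$ that agrees with $\eta$ on $F_\sigma$. Apply the induction hypothesis to this map.

*Completeness.* Given a stream $(w,J)$ over $C$, build a tree of bags. The root has bag $J^*$. A node with bag $\delta$ has a child with bag $(\delta_\sigma)^*$ for each match $\sigma$ in $\delta$. By (R4) and $\delta^*=\delta$, parent and child have the same facts over $F_\sigma$.

Give each node its own copy of $\Delta$, and identify the copies of $F_\sigma$ along each edge. Let $\mathcal I$ be the union of the resulting bags. Each element lives in a connected set of nodes. If all elements of a fact of $\mathcal I$ live at a node, then the fact belongs to that node's bag, since it is shared along the path from its origin.

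By guardedness, every rule match in $\mathcal I$ therefore lies within one bag. The corresponding child satisfies the head. So $\mathcal I$ is a model of $Q$ and $(w,J)$.

Now let $\nu$ be a node with bag $\delta$. Suppose a goal $\gamma$, with $\Delta$ read as the copy at $\nu$, has a match using only nodes of the subtree of $\nu$ down to depth $m$. We show $\delta\vdash\gamma$ by induction on $m$.

By (R1), instantiate all variables whose images live at $\nu$. By (R2), split the goal into components connected through the remaining variables. An atom without variables belongs to $\delta$. In any other component, no variable's image lives at $\nu$. By connectedness, the component is matched in the subtree of a single child $(\delta_\sigma)^*$, and its terms from $\Delta$ lie in $F_\sigma$. The induction hypothesis, (R3), and (R4) derive it from $\delta$.

Apply this at the root and use (R3) once more. Together with soundness, we obtain

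$$Q,(w,J)\models\exists B(\mathbf t)\iff J\vdash B(\mathbf t).$$

*Termination.* A goal is given by one of finitely many lists of untimed atoms, its *shape*, and a tuple of positions. For each shape, $\vdash_i$ is thus a property of labelled words $(w,\beta)$ and tuples.

These properties are effectively MSO-definable, by induction on $i$. The bag $\beta^i$ is definable from $\vdash_i$. In (R4), there are finitely many choices of a rule and the abstract part of $\sigma$. For each choice, $\beta_\sigma$ is definable from $\beta$ and the time points of $\sigma$.

They are also stable. Let $e$ be strictly increasing and window-preserving from $w$ to $w'$, and let $e(\beta)\subseteq\beta'$. Then $\beta\vdash_i\gamma$ implies $\beta'\vdash_ie(\gamma)$, by induction on $i$. For (R3) use $e(\beta^i)\subseteq(\beta')^i$, and for (R4) use $e(\beta_\sigma)\subseteq\beta'_{e\circ\sigma}$.

By Lemma 3, there is an $i$ such that $\vdash_i$ and $\vdash_{i+1}$ agree on all control words. We find it by testing MSO equivalence. Each round is defined from the previous one alone, so $\vdash_i$ equals $\vdash$. This gives the required definition. ∎

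*Proof of Theorem 2.* Combine Lemmas 1, 5, 6, and 7. ∎

*Proof of Corollary 1.* For unbounded entailment, let $C$ contain all constants of the input and run the automaton on $(w,D)$. Then test whether letters without facts lead to an accepting state. Validity of a given size is an equality of two computable regular languages. A valid size exists iff $L(P,q,C)$ is *definite*, meaning that membership of long words depends only on a suffix of fixed length. This is decidable for regular languages (Perles et al. 1963). ∎

### Systems that are not elastic

**Lemma 8.** *If $\mathcal W$ is not elastic, there are words $u,v,u'$ with $p=|v|\ge1$ and a formula $\mathrm{Succ}(S,T)$ with the following properties.*

1. *It is built from $<$, $=$, windows of $\mathcal W$, and unary regular constraints, using $\wedge$, $\vee$, and $\exists$.*
2. *In each word $uv^nu'$ and for all $s,t$ in $I_n=[\,|u|+2p,\ |u|+(n-2)p\,)$, it holds of $(s,t)$ iff $t=s+1$.*

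*Proof.* Let $u,v_0,u'$ violate Definition 4, and put $v=v_0^\kappa$. Every cyclic shift of $v$ is a $\kappa$-th power, so its $\mu$-value is idempotent. Take $z=v^2$, and consider each $G$ with $|u|+2p\le G<|u|+3p$.

In $uv^6u'$, the intervals $[G-p,G)$ and $[G,G+p)$ carry the same cyclic shift $c$ of $v$. The stretch at $G$ inserts $c^2$, and some pair of some window is not preserved. Mark this pair. If one of the two intervals contained no mark, the stretch would replace an unmarked $c$ by $c^3$ and leave the $\mu$-value unchanged. So the marked positions are $G-a_G$ and $G+b_G$, with $1\le a_G\le p$ and $0\le b_G<p$.

Let $E_G$ be that window or its converse, oriented so that $E_G(G-a_G,G+b_G)$ holds. Since $\mu(c^j)=\mu(c^2)$, inserting $c^j$ at $G$ destroys this pair for every $j\ge1$.

Now consider $uv^nu'$ and $K_n=[\,|u|+p,\ |u|+(n-1)p\,)$. Let $x,y\in K_n$ satisfy $x\equiv G-a_G\pmod p$ and $y-x=a_G+b_G+jp$ with $j\ge0$. The word marked at $x,y$ differs from the marked word $uv^6u'$ with $c^j$ inserted only in the numbers of unmarked copies of $v$ before and after the marks. These numbers are all positive, and $\mu(v)$ is idempotent. Therefore

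$$E_G(x,y)\iff j=0.\tag{1}$$

Let $\lambda_G$ and $\rho_G$ be the unary regular constraints that select the points of $K_n$ congruent modulo $p$ to $G-a_G$ and $G+b_G$, respectively. Define $\mathrm{Succ}(S,T)$ as

$$S<T\ \wedge\ (T\equiv S+1\bmod 2p)\ \wedge\ \bigvee_G\exists S',T'.\bigl(S'\le S\wedge T\le T'\wedge\lambda_G(S')\wedge\rho_G(T')\wedge E_G(S',T')\bigr).$$

The congruence is a finite disjunction of conjunctions of unary constraints.

If $\mathrm{Succ}(s,t)$ holds, then (1) gives $0<t-s\le T'-S'\le a_G+b_G<2p$. The congruence then forces $t=s+1$. Conversely, let $s$ and $t=s+1$ lie in $I_n$. Choose $G\equiv t\pmod p$, $S'=t-a_G$, and $T'=t+b_G$. These points lie in $K_n$, and (1) applies with $j=0$. ∎

*Proof of Theorem 3.* Store the unary constraints of Lemma 8 in nullary predicates by plain rules. A rule that uses $\mathrm{Succ}$ then abbreviates finitely many rules of a $\mathcal W$-program, with no additional abstract variables. Further plain rules mark the points of $I_n$ by $\mathsf{inner}$ and its first point by $\mathsf{first}$. All plain rules require the control word to lie in $uv^*u'$.

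Fix a one-dimensional cellular automaton with local rule $\delta$ and accepting state $\mathit{acc}$. It runs on finite rows whose two end cells stay in a state $\triangleleft$. Initially the interior holds an input followed by blanks. We choose it to handle two kinds of input.

- On inputs that begin with a special symbol, it simulates a Turing machine with undecidable acceptance problem, and stops without accepting if it runs out of space.
- On inputs $x\#x'$ with $x,x'\in\{0,1\}^m$, it accepts iff $x=x'$, using $O(m)$ cells and steps.

Both are standard constructions (see Smith 1972).

The stream supplies the input and its end marker as nullary facts, starting at the second point of $I_n$. Plain rules write the initial row as facts $@_t\mathsf{cell}_a(c_0)$ for $t\in I_n$, where $c_0$ is a constant. Both programs contain the rules

$$
\begin{aligned}
@_S\mathsf{next}(X,Y)\wedge @_T\mathsf{cell}_\triangleleft(X)&\to @_T\mathsf{cell}_\triangleleft(Y),\\
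@_S\mathsf{next}(X,Y)\wedge\bigwedge_{i=1}^3@_{T_i}\mathsf{cell}_{a_i}(X)\wedge\mathrm{Succ}(T_1,T_2)\wedge\mathrm{Succ}(T_2,T_3)&\to @_{T_2}\mathsf{cell}_{\delta(a_1,a_2,a_3)}(Y).
\end{aligned}
$$

The guarded program adds

$$@_T\mathsf{first}\wedge @_T\mathsf{cell}_\triangleleft(X)\to\exists Y.\,@_T\mathsf{next}(X,Y).$$

The other program instead adds

$$
\begin{aligned}
@_T\mathsf{inner}&\to\exists Y.\,@_T\mathsf{row}(Y),\\
@_T\mathsf{first}\wedge @_T\mathsf{row}(Y)&\to @_T\mathsf{next}(c_0,Y),\\
@_S\mathsf{row}(X)\wedge @_T\mathsf{row}(Y)\wedge\mathrm{Succ}(S,T)&\to @_T\mathsf{next}(X,Y).
\end{aligned}
$$

It is weakly acyclic, because its only existential rule has no abstract body variable.

In the Skolem chase, $\mathsf{next}$ forms a chain starting at $c_0$. The chain is infinite for the first program and has $|I_n|$ edges for the second. All $\mathsf{cell}$ and $\mathsf{row}$ facts lie in $I_n$, where $\mathrm{Succ}$ is the successor relation. By induction, the $i$-th element of the chain carries exactly the $i$-th configuration. Let $q=\exists X,T.\,@_T\mathsf{cell}_{\mathit{acc}}(X)$.

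For (1), place a Turing machine input on a control word $uv^k$. Choose $k$ so large that the input fits in the interior of $I_n$ for every extension of the form $uv^nu'$. If the machine accepts, all sufficiently long such extensions provide enough space and steps. If it does not accept, no extension entails $q$.

For (2), use inputs $x\#x'$ on one control word $uv^nu'$, with $n=O(m)$ large enough for the comparison. Suppose two different words $x,y\in\{0,1\}^m$ led to the same memory state just before $\#$. The algorithm would then give the same answer on $x\#x$ and $y\#x$, which is wrong. So it needs $2^m$ states on streams of length $O(m)$. ∎

*Proof of Theorem 4.* Condition 1 implies the others by Theorem 1 and Corollary 1. If it fails, the others fail by Theorem 3.

It remains to decide elasticity. The proof of Theorem 1 shows that having slack implies condition 2, and hence elasticity. By Lemma 1, elasticity is therefore equivalent to having slack, which is decidable. ∎

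## C Notes on complexity

We prove Theorem 5.

### Upper bound

For $\mathcal W=\emptyset$, embeddings are subword embeddings. A sequence of words is *bad* if no word is a subword of a later one. We use the following length bound (Schmitz and Schnoebelen 2011, inequality (37); Schmitz 2016). For a fixed increasing primitive recursive $g$, bad sequences over $k$ letters with $|x_i|<g^i(n)$ have length at most $F_{\omega^\omega}(f(k+n))$ for some multiply recursive $f$.

Run the iteration of Lemma 7, and keep a deterministic automaton for the marked language of each shape, as in Lemma 3. The alphabet, the number of shapes, and the initial automata have size primitive recursive in the input. Each round increases the total size by at most a fixed primitive recursive function.

For each round that changes a language, choose a shortest new word and prefix it with a fresh letter naming its shape. The languages are increasing and upward closed, so these words form a bad sequence. Their lengths are bounded in terms of the product of the sizes of consecutive automata. The length bound thus limits the number of rounds. All remaining work is primitive recursive in this number and the input size, so the problem lies in $\mathbf F_{\omega^\omega}$.

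### Lower bounds

A *channel system* has finitely many control states and FIFO channels. A transition $(j,c!a,j')$ writes message $a$ to channel $c$, and $(j,c?a,j')$ reads it. In a *lossy* system, any message may vanish. In a *priority* system, messages are numbers in $\{0,\dots,d\}$, and a message may vanish if the next one in its channel is at least as large.

Reachability is $\mathbf F_{\omega^\omega}$-hard for lossy systems (Chambart and Schnoebelen 2008) and $\mathbf F_{\varepsilon_0}$-hard for priority systems (Haase et al. 2014). By adding transitions that write the initial and read the final contents, we may ask whether state $j_f$ with empty channels is reachable from state $j_0$ with empty channels.

We represent each configuration by a null and lay out its channels along the timeline. The predicates $\mathsf{rd}_c$ and $\mathsf{wr}_c$ mark the last positions read and written. Bracketed conjuncts below are used only for priority systems. There, a plain rule derives $@_T\mathsf{sym}_a$ when the control symbol at $T$ is $a$. Initial configurations are created by

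$$\to\exists Y.\ @_S\mathsf{st}_{j_0}(Y)\wedge\bigwedge_c\bigl(@_{T_c}\mathsf{rd}_c(Y)\wedge @_{T_c}\mathsf{wr}_c(Y)\bigr).$$

For $\tau=(j,c!a,j')$ and $\tau=(j,c?a,j')$, respectively, we use the following rules, where $@_T$ distributes over conjunction:

$$
\begin{aligned}
&@_R\mathsf{st}_j(X)\wedge @_S\mathsf{wr}_c(X)\wedge S<T\wedge[@_T\mathsf{sym}_a]\\
&\qquad\to\exists Y.\,@_T\bigl(\mathsf e_\tau(X,Y)\wedge\mathsf{st}_{j'}(Y)\wedge\mathsf{wr}_c(Y)\wedge\mathsf{msg}_{c,a}(Y)\bigr),\\
&@_R\mathsf{st}_j(X)\wedge @_S\mathsf{rd}_c(X)\wedge @_T\mathsf{msg}_{c,a}(X)\wedge S<T\wedge[\mathsf{Ses}_a(S,T)]\\
&\qquad\to\exists Y.\,@_T\bigl(\mathsf e_\tau(X,Y)\wedge\mathsf{st}_{j'}(Y)\wedge\mathsf{rd}_c(Y)\bigr).
\end{aligned}
$$

We also add $@_S\mathsf e_\tau(X,Y)\wedge @_T\mathsf p(X)\to @_T\mathsf p(Y)$, where $\mathsf p$ ranges over all message predicates and all $\mathsf{rd}$ and $\mathsf{wr}$ predicates except the one moved by $\tau$. The program is guarded.

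The query asks for a null in state $j_f$. In the priority case it also asks that $\mathsf{rd}_c$ and $\mathsf{wr}_c$ coincide on this null for each $c$. The input stream has one time point, with symbol $0$ and no facts.

*Soundness.* Consider the Skolem chase on any control word. By induction on the creation of nulls, each null has one state and, for each channel, one read position no later than its one write position. It has at most one message per channel and position, and none after the write position. Its state and the messages after its read positions form a reachable configuration.

Indeed, a write appends one message. A read drops a prefix of the channel and consumes the next message $a$, which is legal in a lossy system. In a priority system, each message equals the control symbol at its position. So $\mathsf{Ses}_a$ ensures that all dropped messages are at most $a$, and they can vanish from right to left. A match of the query therefore yields the target configuration. In the lossy case, any remaining messages are simply lost.

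*Completeness.* Take a run to the target. For each channel, reserve a segment of the timeline with one initial position and one position per message written in the run. In the priority case, label the initial position by $0$ and the others by their messages. Start both markers at the initial position. Simulate a write by advancing one position, and a read by moving to the position of the message that the run reads.

The messages skipped by a read were lost in the run. In the priority case, each was superseded by a later message that is at least as large and is not beyond the message being read. Following these supersessions leads to the message being read, so the required window $\mathsf{Ses}_a$ holds. The last message written to a priority channel cannot vanish. It is therefore read, and the two markers coincide at the end. ∎

It follows that no multiply recursive function of the size of $P$ and $q$ bounds the automata of Theorem 2, even for guarded $\emptyset$-programs without constants. Otherwise it would suffice, in the lossy case above, to test all horizons up to that bound. Each test grounds to guarded BCQ entailment, which takes elementary time (Calì et al. 2013). But no $\mathbf F_{\omega^\omega}$-hard problem is decidable in multiply recursive time (Schmitz 2016).
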